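\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\KL}{\operatorname{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Approximability of information-theoretic clustering:\\ bicriteria hardness and soft encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information-theoretic clustering divides $n$ probability distributions into $k$ groups so as to minimize the average Kullback--Leibler divergence to the group means. A natural way to seek a constant-factor approximation is to let the algorithm use more than $k$ groups. We prove, under the Gap Exponential Time Hypothesis, that this cannot succeed. Let $m=n/k$. Even when $k$ groups achieve loss $O(\log\log m)$, a polynomial-time algorithm cannot be guaranteed to beat an arbitrary balanced partition with the same number of groups as its output by more than an additive constant, which depends on the exponent of its running time. Consequently, no ratio $o(\log m/\log\log m)$ is achievable with $km^{1-\gamma}$ groups, for any fixed $\gamma>0$. This is tight up to the factor $\log\log m$, since the ratio $O(\log m)$ is achievable with $2k$ groups. The obstruction disappears when the number of groups is replaced by a mutual information. For the rate--distortion form of the information bottleneck, we give a polynomial-time algorithm with ratio $e/(e-1)+\epsilon$ on every finite joint distribution and for every trade-off parameter.
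\end{abstract}

\noindent\textbf{Keywords:} Kullback--Leibler clustering, information bottleneck, bicriteria approximation, hardness of approximation, agreement testing

\section{Introduction}

Clustering probability distributions under the Kullback--Leibler (KL) divergence is a basic task in unsupervised learning. It underlies distributional word clustering \citep{PTL93} and the design of channel quantizers \citep{KY14}, and it is the multinomial instance of Bregman clustering \citep{BMDG05}. If the data are the conditional laws of $Y$ given $X$, the cost of a clustering is the information about $Y$ that is lost when $X$ is replaced by its cluster label.

The computational theory of this problem lags behind that of Euclidean $k$-means, which has constant-factor approximations \citep{KMNPSW04}. \citet{CM08} obtained the ratio $O(\log n)$ for $n$ distributions by comparing the KL divergence with the squared Hellinger distance. Approximation schemes for fixed $k$ are available when all probabilities are bounded away from zero \citep{ABS10}. On the negative side, the problem is NP-hard \citep{ABS11} and APX-hard \citep{CL18}. To our knowledge, no superconstant lower bound has been published.

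The reduction of \citet{CL18} starts from vertex cover and relies on the prescribed number of clusters. In applications this number is seldom rigid. Doubling it costs a quantizer a single bit. One may therefore hope for a \emph{bicriteria} algorithm, which would use $O(k)$ clusters and come within a constant factor of the optimum for $k$ clusters. The main objective of this paper is to rule this out under a standard worst-case assumption, the Gap Exponential Time Hypothesis (Gap-ETH). The lower bound is nearly optimal as a function of the average cluster size $n/k$.

Several ingredients of the reduction have precedents. Using partial assignments as the points of a subexponential-size instance is common in conditional lower bounds \citep{AIM14,CCKLMNT17}, and \citet{DM18} glue such assignments by an agreement theorem. \citet{FK98} use zero knowledge to make the good solutions cover an entire instance, as we do. Our local tests are a secret-shared variant of the colouring protocol of \citet{GMW91}, in the spirit of \citet{IKOS07}. Our coordinates are indexed by biased random sets, as in the long code of \citet{DS05}. The specific difficulty of KL clustering is that two values per variable cost only about one bit, yet can be combined into exponentially many partial assignments. We eliminate such clusters with a small number of parity checks and an agreement theorem based on entropy.

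The information bottleneck of \citet{TPB99} replaces the hard label by a random one, $T$, and the number of clusters by the rate $I(X;T)$. This problem is nonconvex, its usual alternating iteration has no global guarantee, and it was recently shown to be NP-hard \citep{BV26}. We show that its rate--distortion Lagrangian nevertheless has a constant-factor approximation. The analysis compares this Lagrangian with the information carried by repeated observations of $Y$. One direction of the comparison is classical in Bayesian prediction \citep{YB99}, and the two-sided bounds of \citet{JV22} amount to a comparison within a factor $2$. We determine the sharp factor and make the comparison algorithmic.

Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:hard} shows that instances with a very good clustering cannot be distinguished efficiently from instances on which arbitrary balanced partitions are optimal up to an additive constant;
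\item Corollary~\ref{cor:bi} excludes every constant-factor bicriteria approximation. Together with Proposition~\ref{prop:upper}, it determines the best ratio, as a function of $n/k$, up to a factor $\log\log(n/k)$;
\item Theorem~\ref{thm:sandwich} locates the information bottleneck Lagrangian within a factor $e/(e-1)$ of a mutual information, and Theorem~\ref{thm:alg} computes an explicit encoder with ratio arbitrarily close to this factor.
\end{itemize}

Section~\ref{sec:back} fixes the definitions and the hardness assumption. Section~\ref{sec:hard} presents the lower bound and its reduction. Section~\ref{sec:soft} treats soft encoders, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{app}.

\section{Background and preliminaries}\label{sec:back}

\subsection{Hard and soft clustering}

Entropies are in nats. Let $X$ take $n$ values with probabilities $w_x>0$, let $Y$ take $d$ values, and let $P_x$ be the law of $Y$ given $X=x$.

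\begin{definition}[Rate and loss]
An encoder is a random variable $T$ that is conditionally independent of $Y$ given $X$. Its rate and its loss are
\[
R(T)=I(X;T),\qquad L(T)=I(X;Y\mid T)=I(X;Y)-I(T;Y).
\]
\end{definition}

We use the standard variational formulas
\begin{equation}\label{eq:var}
R(T)=\min_q\sum_x w_x\KL(P_{T\mid X=x}\|q),\qquad L(T)=\min_{(c_t)}\E\,\KL(P_X\|c_T),
\end{equation}
where $q$ and the $c_t$ are probability distributions.

\begin{definition}[KL clustering]
An instance consists of $n$ rational distributions $P_x$ and an integer $k\le n$, with $X$ uniform. We write $L_k$ for the minimum of $L(T)$ over all functions $T$ of $X$ with at most $k$ values, and $m=n/k$.
\end{definition}

For a nonempty set $C$ of points, let $\mathcal I(C)$ be the value of $I(X;Y)$ when $X$ is uniform on $C$. The loss of a partition is $\sum_C |C|\,\mathcal I(C)/n$. Since $\mathcal I(C)\le\ln|C|$, \emph{every} partition into $k$ parts of nearly equal sizes has loss at most $\ln\lceil n/k\rceil$.

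\subsection{Biased random sets}

Let $\mu_q$ be the law of a subset of $[M]=\{1,\dots,M\}$ that contains each element independently with probability $q$. Let $\mu_q^B$ be the law of its union with a fixed set $B$. The \emph{$\theta$-thinning} of a set $S\supseteq B$ \emph{outside $B$} keeps $B$, and keeps each other element of $S$ independently with probability $\theta$.

The first statement below is the sprinkling argument of \citet{BT87}. The second is a form of Shearer's inequality \citep{CGFS86}.

\begin{lemma}\label{lem:sets}
\begin{enumerate}[label=\roman*)]
\item If a family $\mathcal D$ is closed under taking subsets, then $\mu_q(\mathcal D)$ is nonincreasing in $q$, and $\mu_{rq}(\mathcal D)\le\mu_q(\mathcal D)^r$ for every positive integer $r\le1/q$.
\item If a random set containing $B$ has law $\nu$, and its $\theta$-thinning outside $B$ has law $\nu'$, then $\KL(\nu'\|\mu_{\theta q}^B)\le\theta\,\KL(\nu\|\mu_q^B)$.
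\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:sets}.\end{proof}

\subsection{The Gap Exponential Time Hypothesis}

Gap-ETH \citep{Din16,MR17} asserts that it takes exponential time to distinguish satisfiable sparse 3-CNF formulas from those in which every assignment violates some fixed fraction of the clauses. We use the version for randomized algorithms. The standard linear-size gap-preserving reductions \citep{PY91,Pet94} give it the following form.

\begin{assumption}[Gap-ETH]\label{ass}
There are constants $c,\delta\in(0,1)$ and $\Delta\ge2$ with the following property. Given a graph with $N$ edges and all degrees between $1$ and $\Delta$, no bounded-error randomized algorithm running in time $O(2^{cN})$ distinguishes the case where the graph is $3$-colourable from the case where every $3$-colouring has at least $\delta N$ monochromatic edges.
\end{assumption}

We call these the positive and the negative graphs.

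\section{Bicriteria hardness of KL clustering}\label{sec:hard}

This section is devoted to the following question.
\begin{enumerate}
\item[($\mathcal Q$)] Is there a constant $C$ and a polynomial-time algorithm that always finds a partition with at most $Ck$ parts and loss at most $CL_k$?
\end{enumerate}

\subsection{Main result}

\begin{theorem}[Approximation resistance]\label{thm:hard}
Under Assumption~\ref{ass}, for every $a\ge1$ there is a constant $\kappa$ such that the following holds for every $m_0\ge3$. No bounded-error randomized algorithm running in time $O(s^a)$ on inputs of size $s$ distinguishes, on all instances with $m=n/k\ge m_0$, between
\begin{itemize}
\item[i)] $L_k\le 8\ln\ln m$;
\item[ii)] $L_{k'}\ge\ln(n/k')-\kappa$ for every $k'$ with $k\le k'\le n$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

The constant $\kappa$ does not depend on $m_0$. In case ii), an arbitrary balanced partition is therefore optimal up to an additive constant, while its loss can be made as large as desired. This gives a negative answer to ($\mathcal Q$).

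\begin{corollary}[No bicriteria approximation]\label{cor:bi}
Let $\gamma\in(0,1]$ and $\alpha(m)=o(\ln m/\ln\ln m)$. Under Assumption~\ref{ass}, no randomized polynomial-time algorithm finds, on all instances with $m$ sufficiently large, a partition with at most $km^{1-\gamma}$ parts and loss at most $\alpha(m)(L_k+1)$. In particular, $Ck$ parts and loss $C(L_k+1)$ cannot be guaranteed for any constant $C$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

A small modification of the argument of \citet{CM08} shows that the dependence on $m$ is nearly optimal.

\begin{proposition}\label{prop:upper}
A partition with at most $2k$ parts and loss $O(\ln(2m))\,L_k$ can be found in polynomial time.
\end{proposition}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The rest of the section describes the reduction behind Theorem~\ref{thm:hard}. Given $a$, fix a rational $0<\rho\le\min\{1/(4\Delta),c/(24a)\}$ and set $u=\lceil(6/\rho)\ln(12/\delta)\rceil$. Next, fix an integer $M$ that is sufficiently large in terms of $\rho,\delta,\Delta$ and $m_0$, and set
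\begin{equation}\label{eq:par}
\ell=\lceil\ln M\rceil,\qquad \varepsilon=M^{-2},\qquad p=\ell^{-7}.
\end{equation}
All these quantities are constants. The notation $o(\cdot)$ below refers to $N\to\infty$.

\subsection{Tests, observers and views}

Let $G$ be a graph as in Assumption~\ref{ass}. All variables take values in $\F_3$. Each vertex $v$ has two variables $g_v^1,g_v^2$, whose sum represents its colour. Each edge $e=(v,v')$ has three variables $\sigma_e,b_e^1,b_e^2$ and three \emph{tests}:
\begin{align*}
\text{test } j\in\{1,2\}:&\quad \sigma_e\ne0\ \text{ and }\ b_e^j=\sigma_e(g_v^j-g_{v'}^j),\\
\text{test }3:&\quad b_e^1+b_e^2\ne0.
\end{align*}
If all three pass, the endpoints have different colours. We add $N$ variables, called \emph{pads}, that occur in no test. There are at most $8N$ variables in all, and each occurs in at most $\Delta$ tests.

We now create $M$ independent \emph{observers}. Observer $i$ marks each edge independently with probability $\rho$ and keeps the marked edges that touch no other marked edge. On each edge of this matching it selects one of the three tests uniformly at random. It also selects each pad independently with probability $\rho$. Let $V_i$ consist of the selected pads and the variables of the selected tests. For $S\subseteq[M]$, put
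\[
V_S=\bigcap_{i\in S}V_i,
\]
where $V_\emptyset$ is the set of all variables. Let $3^{a_i}$ be the number of assignments to $V_i$ that pass the tests of observer $i$, and let $\lambda=\lfloor\rho N/(8M)\rfloor$.

\begin{lemma}[Observers]\label{lem:obs}
With probability $1-o(1)$, the following properties hold.
\begin{enumerate}[label=(O\arabic*)]
\item $|V_i|\le6\rho N$ for every $i$.
\item Any $u$ distinct observers together select all but at most $\delta N/2$ tests.
\item For every set $Z$ of at least $\varepsilon N$ variables and every $q\le\rho/(24\ell)$, a set $S\sim\mu_q$ satisfies $Z\cap V_S\ne\emptyset$ with probability at least $1/2$.
\item For $i\ne j$, the set $V_j\setminus V_i$ contains at least $\rho N/2$ pads.
\item $|a_i-a_j|\le\lambda$ for all $i,j$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:obs}.\end{proof}

Fix such observers, and set $\lambda_i=\lambda+\lfloor a_i-\min_j a_j\rfloor\in[\lambda,2\lambda]$. Let $H_1,\dots,H_M$ be independent uniformly random matrices over $\F_3$, where $H_i$ has $\lambda_i$ rows and its columns are indexed by $V_i$.

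\begin{definition}[Views]
A view of observer $i$ is an assignment $x\in\F_3^{V_i}$ that passes the tests of $i$ and satisfies $H_ix=0$. The set of these views is $\X_i$. The disjoint union of the $\X_i$ is $\X$, and $i(x)$ is the observer of $x\in\X$. Two views $x,x'$ are \emph{far} if they differ on at least $\varepsilon N$ variables of $V_{i(x)}\cap V_{i(x')}$.
\end{definition}

\begin{lemma}[Views]\label{lem:views}
Let $k_0=\max_i|\X_i|$. With probability $1-o(1)$, the following properties hold.
\begin{enumerate}[label=(V\arabic*)]
\item $0<k_0/3\le|\X_i|\le k_0$ for every $i$.
\item Two distinct views of the same observer are far.
\item If $G$ is positive, there is a random assignment to all the variables whose restriction to $V_i$ is uniform on $\X_i$, for every $i$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:views}.\end{proof}

From now on, we assume (O1)--(O5) and (V1)--(V3).

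\subsection{The clustering instance}

The points are the views, so that $n=|\X|$, and we set $k=(\ell+1)k_0$. The distribution $P_x$ is the law of
\begin{equation}\label{eq:channel}
Y=(S,\;x|_{V_S}),\qquad S\sim\mu_p^{\{i(x)\}}.
\end{equation}
Thus a view picks a random set of observers that includes its own, and reports the values of the variables that they all see. Views that come from a common assignment form a cheap cluster, and (V3) ensures that few such clusters cover the instance.

\begin{proposition}[Completeness]\label{prop:yes}
If $G$ is positive, then $L_k\le\ln(1/p)=7\ln\ell$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:yes}.\end{proof}

\subsection{Agreement within a cluster}

Two views that produce the same output agree on $V_S$, which is typically a minute part of their common domain. The next result is the core of the reduction. It states that, within a cluster of small loss, this weak agreement extends to almost the entire common domain.

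\begin{proposition}[Agreement]\label{prop:agree}
Let $C\subseteq\X$ satisfy $\mathcal I(C)\le\ell$. Draw $X$ uniformly from $C$, draw $Y\sim P_X$, and let $X'$ be a conditionally independent copy of $X$ given $Y$. Then
\[
\Pr[X\text{ and }X'\text{ are far}]\le4/\ell.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:agree}.\end{proof}

\begin{remark}[Why pairwise collisions do not suffice]
Two far views may agree on $V_S$ whenever $S$ contains one particular further observer, an event of probability $p$. A collision bound therefore only distinguishes losses of order $\ln(1/p)$, which is the order in Proposition~\ref{prop:yes}. Our proof uses the transitivity of agreement. Views linked by a chain of agreements on $V_{S_1},\dots,V_{S_t}$ agree on $V_{S_1\cup\dots\cup S_t}$, and an entropy argument shows that $t$ can be polynomial in the loss.
\end{remark}

In a negative graph, any $u$ distinct views include a far pair. Proposition~\ref{prop:agree} then forces a single output to determine the view almost uniquely.

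\begin{proposition}[Soundness]\label{prop:no}
If $G$ is negative, then every nonempty $C\subseteq\X$ satisfies
\[
\mathcal I(C)\ge\min\{\ln|C|,\ell\}-6u^2.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:no}.\end{proof}

\section{Constant-factor approximation with soft encoders}\label{sec:soft}

We now allow arbitrary weights $w_x$ and arbitrary encoders. For $\beta>0$, let
\[
F_\beta(T)=R(T)+\beta L(T),\qquad F_\beta^\star=\inf_T F_\beta(T).
\]
This is the rate--distortion form of the information bottleneck. It differs from $I(X;T)-\beta I(T;Y)$ by the constant $\beta I(X;Y)$. The ratios below refer to the nonnegative form $F_\beta$.

\subsection{Poisson encoders}

Given $X=x$, let $Z_t\in\mathbb N^d$ have independent Poisson coordinates with means $tP_x(y)$, and put $A(t)=I(X;Z_t)$. Let $\tau$ be independent of $X$, with density $e^{t/\beta}/(\beta(e-1))$ on $[0,\beta]$. This is the density of the optimal randomized rent-or-buy strategy \citep{KMMO94}.

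\begin{theorem}\label{thm:sandwich}
The encoder $Z=(\tau,Z_\tau)$ satisfies
\begin{equation}\label{eq:sandwich}
A(\beta)\le F_\beta^\star\le F_\beta(Z)=\frac e{e-1}A(\beta).
\end{equation}
For every positive integer $\beta$, some instance has $F_\beta^\star=F_\beta(Z)>0$. Moreover, let $T$ be any encoder with $R(T),L(T)>0$, let $\gamma>0$, and set $t=\gamma R(T)/L(T)$. Then
\[
R(Z_t)\le(1+\gamma)R(T),\qquad L(Z_t)\le(1+1/\gamma)L(T).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:sandwich}.\end{proof}

\subsection{An explicit encoder}

The encoder $Z$ has infinitely many values. The following procedure replaces it with an encoder that has $J$ values.
\begin{enumerate}
\item For $j=1,\dots,J$ independently, choose a value $x$ uniformly among the $n$ values of $X$, and draw $z^j$ from the law of $Z_\tau$ given $X=x$.
\item For all $x$ and $j$, compute $\Lambda_{xj}=\prod_yP_x(y)^{z^j_y}$, with $0^0=1$, and $U_{xj}=n\Lambda_{xj}/\sum_{x'}\Lambda_{x'j}$.
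\item Return the encoder $\Pr[\widehat T=j\mid X=x]=U_{xj}/\sum_{j'}U_{xj'}$. Discard the run if a denominator vanishes.
\end{enumerate}

\begin{theorem}\label{thm:alg}
Let $\eta\in(0,1/2)$ and $J=\lceil2n\eta^{-2}\ln(4n/\eta)\rceil$. With probability at least $2/3$, the best of $\lceil8/\eta\rceil$ runs satisfies
\[
F_\beta(\widehat T)\le\frac{1+\eta}{1-\eta}\cdot\frac e{e-1}\,F_\beta^\star.
\]
The algorithm performs $O(n^2d\,\eta^{-3}\ln(n/\eta))$ operations, where arithmetic operations, logarithms, exponentials, and uniform or Poisson draws have unit cost.
\end{theorem}
\begin{proof}See Appendix~\ref{app:alg}.\end{proof}

\subsection{Discussion: cardinality versus rate}

Table~\ref{tab} collects the results. The two formulations differ because the rate is an average. A soft encoder may compensate for many nearly uncompressed labels with a rare label that compresses enormously. Under a cardinality constraint, most points must lie in clusters of size comparable to $n/k$ or larger. Proposition~\ref{prop:no} makes all such clusters expensive.

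\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Formulation & Achievable ratio & Excluded under Gap-ETH\\
\midrule
$k$ clusters & $O(\log n)$ (previous work) & $o(\log m/\log\log m)$\\
$2k$ to $km^{1-\gamma}$ clusters & $O(\log m)$ & $o(\log m/\log\log m)$\\
Soft encoders, objective $F_\beta$ & $e/(e-1)+\epsilon$ & not addressed\\
\bottomrule
\end{tabular}
\caption{Polynomial-time approximability, with $m=n/k$ large.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}

Under Gap-ETH, KL clustering has no constant-factor approximation, even with any constant multiple of the number of clusters. As a function of the average cluster size, the logarithmic loss incurred by the Hellinger comparison is necessary up to a doubly logarithmic factor. In contrast, the information bottleneck Lagrangian can be approximated within $1.59$ on every instance.

Three questions remain outside the scope of these results. Our instances have $n/k$ far smaller than $n$, so they do not determine the optimal ratio as a function of $n$. The lower bound concerns $I(X;Y\mid T)$ and does not transfer to the entropy impurity $H(Y\mid T)$. Finally, although $e/(e-1)$ is the best constant in \eqref{eq:sandwich}, we do not know whether it is the best polynomial-time ratio.

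\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:sets}}\label{app:sets}

\emph{i)} Monotonicity follows from the usual monotone coupling. The union of $r$ independent sets with law $\mu_q$ has law $\mu_{q'}$ for some $q'\le rq$. If this union is in $\mathcal D$, so is each of the $r$ sets. Hence $\mu_{rq}(\mathcal D)\le\mu_{q'}(\mathcal D)\le\mu_q(\mathcal D)^r$.

\smallskip\noindent\emph{ii)} Identify sets with their indicator vectors outside $B$. Let $D_j$ be the expected divergence, from the Bernoulli law with mean $q$, of the $\nu$-law of coordinate $j$ given all earlier coordinates. The chain rule gives $\sum_jD_j=\KL(\nu\|\mu_q^B)$. By convexity, conditioning on fewer coordinates can only decrease $D_j$. The divergence between the marginals of $\nu$ and $\mu_q^B$ on a set $W$ of coordinates is thus at most $\sum_{j\in W}D_j$. Thinning amounts to intersecting, outside $B$, with an independent set $W\sim\mu_\theta$, and it maps $\mu_q^B$ to $\mu_{\theta q}^B$. Averaging over $W$ and using joint convexity gives the claim.

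\subsection{Proof of Lemma~\ref{lem:obs}}\label{app:obs}

A given observer selects a given test with probability at least $\rho(1-2\Delta\rho)/3\ge\rho/6$. For a variable $v$, let $O_v=\{i:v\in V_i\}$. Since the observers are independent and identically distributed, $O_v$ has law $\mu_{\rho_v}$ for some $\rho_v\ge\rho/6$.

Each count considered below is a sum of $O(N)$ bounded terms. Because the degrees are bounded, each term is independent of all but $O(1)$ others, so the variance is $O(N)$. The number of counts depends only on $M$. By Chebyshev's inequality, with probability $1-o(1)$ all of them are within $N^{2/3}$ of their means.

A test has at most four variables, so $\E|V_i|\le5\rho N$. This gives (O1). The expected number of tests missed by $u$ given observers is at most $3N(1-\rho/6)^u\le\delta N/4$, which gives (O2). The expected number of pads in $V_j\setminus V_i$ is $\rho(1-\rho)N\ge3\rho N/4$, which gives (O4). The tests of one observer have disjoint variables, so $a_i$ is a sum of contributions $\log_318$, $\log_36$ and $1$ from its tests and pads. Its mean does not depend on $i$, which gives (O5).

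For (O3), apply the concentration bound to each of the finitely many families $\mathcal D$ of subsets of $[M]$ that are closed under taking subsets. With Lemma~\ref{lem:sets}~\emph{i)}, this yields
\[
|\{v:O_v\in\mathcal D\}|\le8N\mu_{\rho/6}(\mathcal D)+\varepsilon N/2 .
\]
Given $Z$, choose
\[
\mathcal D=\{S:S\subseteq O_v\text{ for some }v\in Z\}=\{S:Z\cap V_S\ne\emptyset\}.
\]
The left-hand side is then at least $\varepsilon N$, so $\mu_{\rho/6}(\mathcal D)\ge\varepsilon/16$. For $q\le\rho/(24\ell)$, Lemma~\ref{lem:sets}~\emph{i)} gives $\mu_q(\mathcal D)^{4\ell}\ge\varepsilon/16$. For large $M$ we have $\varepsilon/16\ge2^{-4\ell}$, whence $\mu_q(\mathcal D)\ge1/2$.

\subsection{Proof of Lemma~\ref{lem:views}}\label{app:views}

\emph{i) Distance.} At most $(16e/\varepsilon)^{\varepsilon N}$ vectors of $\F_3^{V_i}$ have fewer than $\varepsilon N$ nonzero entries. Each nonzero one lies in $\ker H_i$ with probability at most $3^{-\lambda}$. For large $M$, we have $\varepsilon\ln(16e/\varepsilon)<\rho/(16M)$. A union bound proves (V2).

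\smallskip\noindent\emph{ii) Rank.} Extend each $H_j$ by zero columns outside $V_j$. Fix $i$, stack the matrices $H_j$ for $j\ne i$, and keep only the columns of the pads outside $V_i$. A nontrivial combination of rows involves some $H_j$, and is therefore uniform on the pads of $V_j\setminus V_i$. By (O4), it vanishes with probability at most $3^{-\rho N/2}$. There are at most $3^{2M\lambda}\le3^{\rho N/4}$ combinations. With probability $1-o(1)$, this stacked matrix thus has full row rank for every $i$.

In particular, every $H_j$ has full row rank on the pads of $V_j$. Pads occur in no test, so $|\X_j|=3^{a_j-\lambda_j}$. By the choice of $\lambda_j$, these exponents lie in an interval of length one. This proves (V1).

\smallskip\noindent\emph{iii) Uniform marginals.} Let $\chi$ be a proper colouring. Draw all $g_v^1\in\F_3$ and $\sigma_e\in\{\pm1\}$ independently and uniformly. Set $g_v^2=\chi(v)-g_v^1$ and $b_e^j=\sigma_e(g_v^j-g_{v'}^j)$. Every test passes.

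For test $j\in\{1,2\}$, the triple $(g_v^j,g_{v'}^j,\sigma_e)$ is uniform, so the variables of the test are uniform on its $18$ solutions. For test $3$, the variable $b_e^1$ is uniform and independent of $\sigma_e$, while $b_e^1+b_e^2=\sigma_e(\chi(v)-\chi(v'))$ is uniform on $\{\pm1\}$. These variables are thus uniform on the $6$ solutions. Tests on vertex-disjoint edges use independent randomness. The variables of $V_i$ other than the pads are therefore uniform on the assignments that pass the tests of $i$.

Now draw the pads uniformly among the solutions of all the equations $H_jx=0$, $j\in[M]$. By part \emph{ii)}, the number of assignments to the pads of $V_i$ that solve $H_ix=0$ is positive and does not depend on the other variables. Again by part \emph{ii)}, each of them has the same positive number of completions solving the remaining equations. The restriction to $V_i$ is thus uniform on $\X_i$, which proves (V3).

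\subsection{Proof of Proposition~\ref{prop:yes}}\label{app:yes}

Draw $\ell k_0$ independent assignments as in (V3). A given view is the restriction of none of them with probability at most $e^{-\ell}\le1/M$. Since $n\le Mk_0$, some outcome leaves at most $k_0$ views uncovered. Make these views singletons, and attach every other view to one assignment that covers it. This produces at most $(\ell+1)k_0=k$ clusters.

For the cluster attached to an assignment $\xi$, let $c_\xi$ be the law of $(S,\xi|_{V_S})$ with $S\sim\mu_p$. For each view $x$ of this cluster, $P_x$ is $c_\xi$ conditioned on the event $i(x)\in S$. Hence $\KL(P_x\|c_\xi)=\ln(1/p)$, and the result follows from \eqref{eq:var}.

\subsection{Proof of Proposition~\ref{prop:agree}}\label{app:agree}

Write $D=\mathcal I(C)\le\ell$, and set $\theta=\ell^{-3}$ and $t=\ell^5$. For $x\in C$ and $S\ni i(x)$, define the class
\[
K(x,S)=\{x'\in C:\ i(x')\in S,\ x'|_{V_S}=x|_{V_S}\}.
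\]
Every member of this class gives probability $\mu_p(S)/p$ to the output $(S,x|_{V_S})$, and no other view in $C$ can produce it. The posterior given $Y$ is therefore uniform on $K(X,S)$, and
\begin{equation}\label{eq:D}
D=\E\ln\frac{|C|}{|K(X,S)|}=I(X;S)+H(X|_{V_S}\mid S).
\end{equation}

We compare two laws for $(X,X',S,S_*)$. Write $i=i(X)$ and $j=i(X')$.
\begin{itemize}
\item Under $\bQ$, the triple $(X,S,X')$ is as in the statement, and $S_*$ is the $\theta$-thinning of $S$ outside $\{i,j\}$.
\item Under $\bP$, the pair $(X,S)$ has the same law as under $\bQ$, and $S_*$ is the $\theta$-thinning of $S$ outside $\{i\}$. Then $X'$ is uniform on $K(X,S)\cap C_*$, where $C_*=\{x\in C:i(x)\in S_*\}$.
\end{itemize}
In both cases, let $S_1,\dots,S_t\sim\mu_p$ be independent of each other and of everything else. Let $\mathcal E$ be the event that $X$ and $X'$ differ somewhere on $V_{S_*\cup S_1\cup\dots\cup S_t}$.

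\medskip\noindent\emph{i) The event $\mathcal E$ is rare under $\bP$.}
The triple $(X,S_*,S)$ can be generated as follows. Draw $X$, then $S_*\sim\mu_{\theta p}^{\{i\}}$, and set $S=S_*\cup R_0$, where $R_0\sim\mu_{p_0}$ is independent and $(1-\theta p)(1-p_0)=1-p$. Since $p_0\le p$, we may also take independent sets $R_r\subseteq S_r$ with law $\mu_{p_0}$, for $1\le r\le t$.

Let $\mathcal W=(S_*,R_0,\dots,R_t)$. Given $\mathcal W$, the view $X$ is uniform on $C_*$. For $0\le r\le t$, let $\Pi_r$ be the partition of $C_*$ according to the values on $V_{S_*\cup R_r}$. Given $(X,S_*)$, these partitions are independent and identically distributed. Write $\Pi(x)$ for the block of a partition $\Pi$ that contains $x$. Then $X'$ is uniform on $\Pi_0(X)$.

Let $\Gamma_s$ be the finest common coarsening of $\Pi_1,\dots,\Pi_s$, with the convention $\Pi_{t+1}=\Pi_0$. Put $h_s=H(\Gamma_s(X)\mid\mathcal W)$. Conditioning reduces entropy, so \eqref{eq:D} gives
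\[
h_1=H(\Pi_0(X)\mid\mathcal W)\le H(X|_{V_S}\mid S)\le D.
\]
Hence $h_s-h_{s+1}\le D/t$ for some $1\le s\le t$. Let $\Gamma'$ be the finest common coarsening of $\Gamma_s$ and $\Pi_0$. By exchangeability, $H(\Gamma'(X)\mid\mathcal W)=h_{s+1}$. Given $\mathcal W$, the block $\Gamma'(X)$ is a function of $\Pi_0(X)$, and also a function of $\Gamma_s(X)$. Therefore
\[
H(\Gamma_s(X)\mid\Pi_0(X),\mathcal W)\le H(\Gamma_s(X)\mid\Gamma'(X),\mathcal W)=h_s-h_{s+1}\le D/t.
\]
The views $X$ and $X'$ are independent and identically distributed given $(\Pi_0(X),\mathcal W)$. Two independent draws from a law $(q_b)$ differ with probability $\sum_bq_b(1-q_b)\le\sum_bq_b\ln(1/q_b)$. It follows that $\bP[\Gamma_s(X)\ne\Gamma_s(X')]\le D/t$.

For $1\le r\le t$, two views in the same block of $\Pi_r$ agree on $V_{S_*\cup R_r}$, which contains $V_{S_*\cup S_1\cup\dots\cup S_t}$. By transitivity, two views in the same block of $\Gamma_s$ agree on the latter set. Thus
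\begin{equation}\label{eq:P}
\bP[\mathcal E]\le D/t\le\ell^{-4}.
\end{equation}

\noindent\emph{ii) Change of measure.}
Fix $X=x$ and $S$, and let $\pi_B$ be the law of the $\theta$-thinning of $S$ outside $B$. Let $x'\in K(x,S)$ have observer $j$, and let $\{i,j\}\subseteq S_*\subseteq S$. Then $\pi_{\{i\}}(S_*)\ge\theta\,\pi_{\{i,j\}}(S_*)$, with equality if $i\ne j$. Consequently,
\[
\bP(x',S_*\mid x,S)=\frac{\pi_{\{i\}}(S_*)}{|K(x,S)\cap C_*|}\ge\theta\,\frac{\pi_{\{i,j\}}(S_*)}{|K(x,S)|}=\theta\,\bQ(x',S_*\mid x,S).
\]
Together with \eqref{eq:P}, this gives
\begin{equation}\label{eq:Q}
\bQ[\mathcal E]\le1/\ell.
\end{equation}

\noindent\emph{iii) Under $\bQ$, the set $S_*$ is nearly fresh.}
On sets containing $\{i,j\}$, the mass function $\mu_p^{\{i,j\}}$ is at least $\mu_p^{\{i\}}$. Hence
\begin{align*}
\E\,\KL\bigl(\bQ_{S\mid X,X'}\,\|\,\mu_p^{\{i,j\}}\bigr)
&\le\E\,\KL\bigl(\bQ_{S\mid X,X'}\,\|\,\mu_p^{\{i\}}\bigr)=I(S;X'\mid X)\\
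&\le\ln|C|-H(X'\mid X,S)=D,
\end{align*}
where the last equality is \eqref{eq:D}. By Lemma~\ref{lem:sets}~\emph{ii)} and the inequalities of Pinsker and Jensen,
\begin{equation}\label{eq:TV}
\E\,d_{\mathrm{TV}}\bigl(\bQ_{S_*\mid X,X'},\,\mu_{\theta p}^{\{i,j\}}\bigr)\le\sqrt{\theta D/2}\le1/\ell.
\end{equation}

\noindent\emph{iv) Conclusion.}
Fix a far pair $(x,x')$, and let $Z\subseteq V_i\cap V_j$ be its set of disagreements. Suppose that $S_*$ had law $\mu_{\theta p}^{\{i,j\}}$. Then $S_*\cup S_1\cup\dots\cup S_t$ would have law $\mu_q^{\{i,j\}}$, with
\[
q\le(t+1)p\le2\ell^{-2}\le\rho/(24\ell)
\]
for large $M$. Adding $i$ and $j$ to a set $S'$ does not change $Z\cap V_{S'}$. By (O3), the event $\mathcal E$ would therefore have probability at least $1/2$. Accounting for the error \eqref{eq:TV}, we obtain
\[
\bQ[\mathcal E]\ge\tfrac12\,\bQ[X\text{ and }X'\text{ are far}]-1/\ell.
\]
Comparison with \eqref{eq:Q} completes the proof.

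\subsection{Proof of Proposition~\ref{prop:no}}\label{app:no}

\emph{i) Any $u$ distinct views include a far pair.}
Suppose that no two of them are far. By (V2), their observers are distinct. Give each variable its value in the first of the views that contains it, and an arbitrary value if there is none. At most $u^2\varepsilon N$ variables receive different values from two of the views. A test selected by one of the $u$ observers passes unless it contains such a variable. By (O2), the number of failed tests is at most
\[
\delta N/2+\Delta u^2\varepsilon N<\delta N
\]
for large $M$. The colouring $v\mapsto g_v^1+g_v^2$ then has fewer than $\delta N$ monochromatic edges, which contradicts the assumption that $G$ is negative.

\smallskip\noindent\emph{ii) Posterior classes are small.}
We may assume that $\mathcal I(C)\le\ell$. Let $K$ be the random class $K(X,S)$ of Appendix~\ref{app:agree}, and draw $u$ independent uniform members of $K$. If $|K|\ge u^2$, they are distinct with probability at least $1/2$, in which case two of them are far. Each of the $\binom u2$ pairs has the law of $(X,X')$ in Proposition~\ref{prop:agree}. Hence
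\[
\Pr[|K|\ge u^2]\le2\binom u2\frac4\ell\le\frac{4u^2}\ell .
\]
Let $b=\min\{\ln|C|,\ell\}$. We may assume that $b\ge6u^2$. Since $|K|\le|C|$, equation \eqref{eq:D} gives
\[
\mathcal I(C)\ge\Bigl(1-\frac{4u^2}\ell\Bigr)(b-2\ln u)\ge b-2\ln u-4u^2\ge b-6u^2 .
\]

\subsection{Proofs of Theorem~\ref{thm:hard} and Corollary~\ref{cor:bi}}\label{app:hard}

Set $\kappa=6u^2+1$, which does not depend on $M$. By (V1),
\[
\frac M{3(\ell+1)}\le m=\frac nk\le\frac M{\ell+1}.
\]
For large $M$, we therefore have $m\ge m_0$ and $7\ln\ell\le8\ln\ln m$. By Proposition~\ref{prop:yes}, positive graphs give case \emph{i)}.

Let $G$ be negative, and consider a partition with at most $k'$ parts, where $k'\ge k$. Let $C$ be the part that contains a uniformly random point. For $s\ge0$, the parts of size at most $e^{-s}n/k'$ contain at most $e^{-s}n$ points. Integrating over $s$ gives
\[
\E\bigl(\ln(n/k')-\ln|C|\bigr)_+\le1 .
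\]
Since $\ln(n/k')\le\ell$, Proposition~\ref{prop:no} shows that the loss is
\[
\E\,\mathcal I(C)\ge\E\min\{\ln|C|,\ln(n/k')\}-6u^2\ge\ln(n/k')-\kappa .
\]
This is case \emph{ii)}.

By (O1), $n\le M3^{6\rho N}$. At most $2^Mn$ outputs occur in \eqref{eq:channel}, and all probabilities are rationals with $O(1)$ bits. The instance can be written down in time $3^{12\rho N}N^{O(1)}$ by enumeration. An algorithm with exponent $a$ would thus distinguish positive from negative graphs in time $3^{12a\rho N}N^{O(1)}=O(2^{cN})$, because $\rho\le c/(24a)$. The construction fails with probability $o(1)$, and the error of the algorithm can be reduced by repetition. This contradicts Assumption~\ref{ass} and proves the theorem.

For the corollary, run the supposed algorithm and evaluate the loss of its output to within $1$, which takes polynomial time. In case \emph{i)}, this loss is at most $\alpha(m)(8\ln\ln m+1)=o(\ln m)$. In case \emph{ii)}, every partition with at most $km^{1-\gamma}$ parts has loss at least $\gamma\ln m-\kappa$. The two cases are thus distinguished once $m_0$ is large enough, contrary to the theorem. The last assertion is the case $\gamma=1/2$ and $\alpha\equiv C$.

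\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Let $\mathsf h(P,Q)=\|\sqrt P-\sqrt Q\|_2^2$. This function is jointly convex and satisfies $\mathsf h\le\KL$. If $P\le rQ$ coordinatewise, then $\KL(P\|Q)\le(2+\ln r)\,\mathsf h(P,Q)$ \citep{BM98}.

Apply a constant-factor $k$-means algorithm \citep{KMNPSW04} to the points $\sqrt{P_x}$. Losing a factor $2$, we may take the centres among these points. We obtain $k$ distributions and an assignment $x\mapsto B_x$ to them with $\sum_x\mathsf h(P_x,B_x)=O(nL_k)$.

Split each cluster into as few pieces of size at most $r=\lceil m\rceil$ as possible. There are at most $k+n/r\le2k$ pieces. Let $C$ be a piece with centre $B$ and mean $\bar P$. Convexity gives $|C|\,\mathsf h(\bar P,B)\le\sum_{x\in C}\mathsf h(P_x,B)$. Since $P_x\le r\bar P$ for $x\in C$,
\[
\sum_{x\in C}\KL(P_x\|\bar P)\le(2+\ln r)\sum_{x\in C}\mathsf h(P_x,\bar P)\le4(2+\ln r)\sum_{x\in C}\mathsf h(P_x,B).
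\]
Summing over the pieces proves the claim.

\subsection{Proof of Theorem~\ref{thm:sandwich}}\label{app:sandwich}

Let $Y_1,Y_2,\dots$ be conditionally independent copies of $Y$ given $X$, and let $A_j=I(X;Y_1,\dots,Y_j)\le\ln n$. Let $\mathsf N$ be an independent Poisson variable with mean $t$. Then $Z_t$ can be realized as the vector of counts of $Y_1,\dots,Y_{\mathsf N}$, which is sufficient for $X$. Hence $A(t)=\E A_{\mathsf N}$. Differentiating the series and using the chain rule gives
\begin{equation}\label{eq:deriv}
A'(t)=\E[A_{\mathsf N+1}-A_{\mathsf N}]=L(Z_t).
\end{equation}
The increments $A_{j+1}-A_j=H(Y_{j+1}\mid Y_1,\dots,Y_j)-H(Y\mid X)$ are nonincreasing, so $A$ is concave. Moreover, $A(0)=0$.

Take any encoder $T$, conditionally independent of the $Y_j$ given $X$. Subadditivity of entropy gives
\[
A_j\le I(X;T)+H(Y_1,\dots,Y_j\mid T)-jH(Y\mid X)\le R(T)+jL(T).
\]
Averaging over $j=\mathsf N$ yields
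\begin{equation}\label{eq:line}
A(t)\le R(T)+tL(T).
\end{equation}
The choice $t=\beta$ gives $A(\beta)\le F_\beta^\star$. By \eqref{eq:deriv},
\[
F_\beta(Z)=\int_0^\beta\bigl(A(t)+\beta A'(t)\bigr)\frac{e^{t/\beta}\,dt}{\beta(e-1)}
=\frac1{e-1}\Bigl[e^{t/\beta}A(t)\Bigr]_0^\beta=\frac e{e-1}A(\beta).
\]

For $t=\gamma R(T)/L(T)$, inequality \eqref{eq:line} gives $A(t)\le(1+\gamma)R(T)$. Concavity then gives $L(Z_t)=A'(t)\le A(t)/t\le(1+1/\gamma)L(T)$.

Finally, let $\beta$ be an integer, let $X$ be uniform on $\{0,1\}^\beta$, and let $Y=(j,X_j)$ for a uniform index $j$. The vector $Z_\beta$ reveals each bit with probability $1-1/e$, so $A(\beta)=(1-1/e)\beta\ln2$. Every encoder satisfies $\beta L(T)=\sum_jH(X_j\mid T)\ge H(X\mid T)$. Hence $F_\beta^\star\ge\beta\ln2=F_\beta(Z)$.

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Let $\nu_x$ be the law of $Z=(\tau,Z_\tau)$ given $X=x$, and let $\nu=n^{-1}\sum_x\nu_x$. The procedure draws $J$ independent samples from $\nu$. The factors of the likelihood other than $\Lambda_{xj}$ do not depend on $x$, so $U_{xj}$ is the value of $d\nu_x/d\nu$ at sample $j$. Put
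\[
\bar U_j=\sum_xw_xU_{xj},\qquad c_j=\frac1{\bar U_j}\sum_xw_xU_{xj}P_x,\qquad s_x=\frac1J\sum_jU_{xj},\qquad \bar s=\frac1J\sum_j\bar U_j .
\]
With $\phi(r,r')=r\ln(r/r')-r+r'\ge0$, define
\[
\Phi=\frac1J\sum_j\sum_xw_x\Bigl[\phi(U_{xj},\bar U_j)+\beta\,U_{xj}\KL(P_x\|c_j)\Bigr]\ge0 .
\]
Here $\bar U_j$ is the marginal density of $Z$ with respect to $\nu$, and $c_j$ is the law of $Y$ given $Z$, both evaluated at sample $j$. Therefore $\E\Phi=F_\beta(Z)$.

The output encoder has rows $\hat\nu_x(j)=U_{xj}/(Js_x)$. Let $q(j)=\bar U_j/(J\bar s)$. Expanding the logarithms gives
\[
\frac1J\sum_j\phi(U_{xj},\bar U_j)=s_x\KL(\hat\nu_x\|q)+\phi(s_x,\bar s)\ge s_x\KL(\hat\nu_x\|q).
\]
Using $q$ and the $c_j$ in \eqref{eq:var}, we obtain $F_\beta(\widehat T)\le\Phi/\min_xs_x$.

For fixed $x$, the variables $U_{xj}$ are independent, lie in $[0,n]$, and have mean $1$. The Chernoff bound and a union bound give
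\[
\Pr\bigl[\min_xs_x<1-\eta\bigr]\le ne^{-\eta^2J/(2n)}\le\eta/4 .
\]
By Markov's inequality, $\Phi\le(1+\eta)\E\Phi$ with probability at least $\eta/(1+\eta)\ge\eta/2$. Thus, with probability at least $\eta/4$, a run satisfies $F_\beta(\widehat T)\le\frac{1+\eta}{1-\eta}F_\beta(Z)$, and Theorem~\ref{thm:sandwich} gives the stated ratio. All $\lceil8/\eta\rceil$ runs fail with probability at most $e^{-2}<1/3$. Each run, including the evaluation of $F_\beta(\widehat T)$, takes $O(Jnd)$ operations.

\end{document}
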